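# The Memory Cost of Robust, Order-Invariant Bayesian Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much robustness is lost when a posterior is updated online and does not depend on the order of the data. We consider deterministic procedures of this kind that read $T$ observations using $S\le c\varepsilon^2T$ bits, when a fraction $\varepsilon$ of the observations are outliers that may depend on the rest. For a $d$-dimensional Gaussian mean in a ball of radius at least $\sqrt d$, every such procedure has worst-case error at least of order $\varepsilon\sqrt d/\log(S/\varepsilon)$. The bound extends to models whose score is a Lipschitz function of Gaussian noise. For the Gaussian mean, small $\varepsilon$ and $S$ above a polynomial threshold, a conjugate generalised posterior matches the bound, and the optimal error is of order $\varepsilon\max\{1,\sqrt d/\log S\}$. On sufficiently long streams, dimension-free robustness therefore needs memory exponential in $\sqrt d$. Without order invariance, polynomial memory suffices.

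## 1. Introduction

Online Bayesian methods replace a growing data set with a summary of fixed size. In Bayesian online changepoint detection (BOCD), for instance, each candidate segment is represented by the parameters of a conjugate posterior (Adams & MacKay, 2007; Fearnhead & Liu, 2007). These parameters are cheap to update, and they do not depend on how the segment is ordered. They are, however, sensitive to outliers.

Generalised Bayesian inference reduces this sensitivity by changing the loss. Its first use in BOCD gave up conjugacy (Knoblauch et al., 2018). Altamirano, Briol & Knoblauch (2023) recovered it using diffusion score matching, and argued that robustness and tractability need not conflict. Their guarantee bounds the effect of an infinitesimal contamination in a fixed model. It leaves open whether a posterior with such updates can approach the *best possible* accuracy under a positive fraction of outliers.

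This paper shows that in high dimensions it cannot, even for a Gaussian mean. The best error with unlimited memory is of order $\varepsilon$. We prove that a deterministic, order-invariant procedure with $S\le c\varepsilon^2T$ bits can be forced to an error of order $\varepsilon\sqrt d/\log(S/\varepsilon)$. No assumption is made on the loss, the prior, the form of the summary or the running time.

Our two main contributions are the following.

1. We prove a lower bound for *all* deterministic, order-invariant online posteriors with sublinear memory, in models whose score is a Lipschitz function of Gaussian noise (Theorem 3.2). A companion result covers additive statistics stored to infinite precision (Theorem 3.7).
2. For the Gaussian mean, we construct a conjugate posterior that attains the bound up to a constant, over the range of memory given in Theorem 3.6.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 draws consequences. The proofs are in the supplementary materials.

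## 2. Background

### 2.1 Bayesian Online Changepoint Detection

BOCD models the data between two changepoints as independent draws from some $P_\theta$. For each possible start of the current segment, it maintains a posterior for $\theta$ and uses it to predict the next observation. Our results concern these segment posteriors, so $T$ will denote the length of one segment.

### 2.2 Generalised Bayesian Inference

A generalised posterior has the form
$$\pi(\theta\mid x_{1:T})\propto\pi(\theta)\exp\{-\omega T\,\widehat{\mathcal D}(\theta)\},\tag{1}$$
where $\widehat{\mathcal D}$ compares $P_\theta$ with the empirical distribution. It is therefore unchanged when the data are permuted. For additive losses, this reflects the coherence requirement from which Bissiri et al. (2016) derive (1).

For an exponential family $p_\theta(x)\propto\exp\{\theta^\top r(x)+b(x)\}$, the $\mathcal D_m$-posterior of Altamirano et al. (2023) uses a loss $\theta^\top\Lambda(x)\theta+2\theta^\top\nu(x)$. Here $\Lambda$ and $\nu$ are determined by a weight matrix $m(x)$. The posterior depends on the data only through $p(p+3)/2$ running sums. Robust conjugate posteriors have also been developed for intractable likelihoods, Gaussian processes and simulators (Matsubara et al., 2022; Altamirano et al., 2024; Bharti et al., 2026). Their guarantees are stated through influence functions, whose limits are discussed by Fujisawa et al. (2026).

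### 2.3 Robustness in High Dimensions and in Streams

Tukey's median estimates a Gaussian mean with error $O(\varepsilon+\sqrt{d/T})$ under Huber contamination (Chen et al., 2018). Locally linear estimators cannot have minimax bias in high dimensions (He & Simpson, 1993). That result constrains the estimator, and does not limit what a non-smooth method could recover from the same summary.

Diakonikolas et al. (2022) give streaming estimators with dimension-free error and small memory, whose output depends on the order of the data. Known lower bounds concern statistical queries (Diakonikolas et al., 2017) or give superlinear memory requirements (arXiv:2612.42591). For error $C\varepsilon$, a memory bound valid for all streaming algorithms can be at most polynomial, by Proposition 4.1.

Order invariance in streaming was studied by Feldman et al. (2010). Ganguly (2008) and Li et al. (2014) reduce streaming algorithms to linear sketches, but their reductions use deletions. Our argument uses only insertions and does not produce a linear sketch. It borrows the idea that a message carrying little information about each observation behaves like a statistical query (Kasiviswanathan et al., 2011; Steinhardt et al., 2016).

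Two analytic tools come from Banach space theory. Lemma A.1 is the main step in the proof by Bourgain & Milman (1987) of an inequality of Pisier (1980). Lemma B.1 adapts the sparsified Riesz products with which Bourgain (1984) showed that inequality to be sharp. Iyer et al. (2020) give an account of both.

## 3. Methodology

We first define the procedures and the notion of robustness. We then state the lower bound, construct a posterior that attains it, and finally remove the restriction to finite precision.

### 3.1 Online Posteriors and Robustness

**Notation.** We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The sample space $\mathcal X$ is a Borel subset of $\mathbb R^d$. The parameter space is $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le\rho\}$ with $p\ge2$. The *Gaussian location model* is $P_\theta=\mathcal N(\theta,I_d)$, with $p=d$.

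**Online posteriors.** An *$S$-bit online posterior* starts from a fixed state and computes
$$\sigma_t=U_t(\sigma_{t-1},x_t)\in\{0,1\}^S,\qquad t=1,\dots,T,$$
for arbitrary measurable maps $U_t$. It outputs a probability measure $\hat\pi$ determined by $\sigma_T$. Point estimators are included as point masses.

The procedure is *order-invariant* if $\hat\pi$ is a symmetric function of $x_{1:T}$. Its internal states need not be symmetric. Any posterior computed from running sums in fixed-point arithmetic is an example.

**Robustness.** Let $n=T-\lfloor\varepsilon T\rfloor$. A procedure is *$(\varepsilon,R)$-robust* if the following holds for every $\theta\in\Theta$. With probability at least $2/3$ over a sample from $P_\theta^{n}$, every way of inserting $\lfloor\varepsilon T\rfloor$ further points gives
$$\hat\pi\{\vartheta:\|\vartheta-\theta\|\le R\}>1/2.$$

**Assumption 3.1.** For some $N$ there are maps $G_\theta:\mathbb R^N\to\mathcal X$ and $h_\theta:\mathbb R^N\to\mathbb R^p$, jointly measurable in $(\theta,z)$, with $h_\theta$ being $L$-Lipschitz. For $Z\sim\mathcal N(0,I_N)$ we have $G_\theta(Z)\sim P_\theta$. For every bounded measurable $f$, the map $\theta\mapsto P_\theta f$ is continuously differentiable and
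$$\nabla_\theta P_\theta f=\mathbb E\big[f(G_\theta(Z))\,h_\theta(Z)\big].$$

Thus $h_\theta$ is the parameter score, written as a function of Gaussian noise. The Gaussian location model satisfies the assumption with $G_\theta(z)=\theta+z$, $h_\theta(z)=z$ and $L=1$.

So does any exponential family on $\mathbb R^d$ in which $r$ is $L_r$-Lipschitz and $-\nabla_x^2\log p_\theta\succeq\alpha I$ for some $\alpha>0$ and all $\theta\in\Theta$. In that case the optimal transport map $G_\theta$ from the standard Gaussian to $P_\theta$ is $\alpha^{-1/2}$-Lipschitz (Caffarelli, 2000), and it is continuous in $\theta$ by stability of optimal maps. We may take $h_\theta=r\circ G_\theta-P_\theta r$ and $L=L_r/\sqrt\alpha$. The normalising constant need not be tractable.

### 3.2 A Lower Bound for Order-Invariant Posteriors

**Theorem 3.2.** *Let Assumption 3.1 hold, with $0<\varepsilon\le1/2$ and $1\le S\le\varepsilon^2T/C$. For every order-invariant $S$-bit online posterior there are $\theta,\theta'\in\Theta$ with*
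$$\|\theta-\theta'\|\ \ge\ c\,\min\Big\{\rho,\ \frac{\varepsilon\sqrt p}{L\log(S/\varepsilon)}\Big\}$$
*and a coupling of $P_\theta^n$ and $P_{\theta'}^n$ with the following property. With probability at least $0.95$, one can append $\lfloor\varepsilon T\rfloor$ points to each sample so that the two outputs are identical. In particular, the procedure is not $(\varepsilon,R)$-robust for any $R<\|\theta-\theta'\|/2$.*

The proof, in Appendix B.3, combines two propositions. The first constructs a random pair of contaminated models that no single test, fixed in advance, can separate.

**Proposition 3.3.** *Let Assumption 3.1 hold, let $0<a\le\rho$, and let $\ell\ge1$ be an integer. There are a number $\eta\le7aL\ell/\sqrt p$, random parameters $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|=\sqrt2\,a$, and random probability measures $Q,Q'$ such that*
$$\mathbb E\,\big|(P_\theta+\eta Q)f-(P_{\theta'}+\eta Q')f\big|\le\eta\,2^{-\ell}$$
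*for every fixed measurable $f:\mathcal X\to[-1,1]$.*

This alone says little about online procedures, which can use early observations to choose a test for later ones. The second proposition shows that order invariance removes that possibility.

Write $x+y$ for the concatenation of two lists of observations. Given an order-invariant procedure and two lists of the same length $t\le T$, write $x\sim x'$ if $x+y$ and $x'+y$ give the same output for all $y\in\mathcal X^{T-t}$. Lists of a common length greater than $T$ are all declared equivalent. Every list is equivalent to its permutations, and
$$x\sim x'\quad\Longrightarrow\quad x+y\sim x'+y\ \text{ for every list }y.\tag{2}$$

**Proposition 3.4.** *Fix an order-invariant $S$-bit online posterior and an integer $2\le k\le T$. Let $(A,A')$ be a random pair of probability measures with $\mathbb E|Af-A'f|\le\tau$ for every fixed measurable $f:\mathcal X\to[0,1]$. Then for some realisation of $(A,A')$ there are coupled samples $X_{1:n}$ and $X'_{1:n}$, with laws $A^n$ and $(A')^n$, and random lists $w,w'$ of equal length $|w|$, such that*
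$$X_{1:n}+w\ \sim\ X'_{1:n}+w'\qquad\text{and}\qquad\mathbb E|w|\le k+n\,(S/k+5k\tau).$$

The idea is to hide one observation among $k-1$ decoys. A symmetric $S$-bit summary of these $k$ points carries at most $S/k$ bits about any one of them. We can therefore usually exchange a draw from $A$ for a draw from $A'$, and alter the decoys, without changing the summary. The altered decoys have their original law and can be used again. A single set of decoys thus converts the whole sample.

### 3.3 A Conjugate Posterior Attaining the Bound

Consider the Gaussian location model with $\rho\ge1$. Choose an integer $1\le B\le d$, and split the coordinates into $\lceil d/B\rceil$ blocks of size at most $B$. We use two sets of frequencies:

- the multiples $2^{-l}$ of each coordinate vector, for $0\le l\le\lceil\log_2(2\rho)\rceil$;
- for each block, at most $Ce^{5\sqrt B}$ vectors with entries in $\{-1,0,1\}$ supported on that block, supplied by Lemma B.1.

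Let $V$ be the span of the constants and the functions $\cos(\xi^\top x)$ and $\sin(\xi^\top x)$ at these frequencies $\xi$. Its dimension satisfies
$$M\le Cd\big(e^{5\sqrt B}+\log(2\rho)\big).$$

For each function in the trigonometric basis of $V$, we round its value at $x_t$ to a multiple of $1/T$ and keep the running sum. The resulting averages define a linear functional $\widehat P$ on $V$. The *Fourier posterior* is (1) with a uniform prior on $\Theta$, with $\omega=1$, and with
$$\widehat{\mathcal D}(\vartheta)=\sup\big\{|\widehat Pf-P_\vartheta f|:f\in V,\ \|f\|_\infty\le1\big\}.$$
It is conjugate, in the sense that it is indexed by $T$ and by $M$ statistics that are updated by addition.

**Proposition 3.5.** *The Fourier posterior is order-invariant and uses at most $CM\log T$ bits. If $0<\varepsilon\le1/50$ and $T\ge CM/\varepsilon^2$, it is $(\varepsilon,\,120\,\varepsilon\sqrt{d/B})$-robust.*

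Let $R^\star$ be the infimum of the radii $R$ for which an order-invariant, $(\varepsilon,R)$-robust, $S$-bit online posterior exists.

**Theorem 3.6.** *In the Gaussian location model, suppose that $\rho\ge\sqrt d$, $0<\varepsilon\le1/50$ and*
$$\max\big\{1/\varepsilon,\ (Cd\log(2\rho)\log T)^2\big\}\le S\le\varepsilon^2T/C.$$
*Then*
$$c\,\varepsilon\max\Big\{1,\frac{\sqrt d}{\log S}\Big\}\ \le\ R^\star\ \le\ C\,\varepsilon\max\Big\{1,\frac{\sqrt d}{\log S}\Big\}.$$

### 3.4 Conjugacy in Exact Arithmetic

Robustness of generalised posteriors is often studied by replacing the empirical distribution with a population distribution $P$. A posterior with additive statistics $\phi:\mathcal X\to\mathbb R^M$ then depends on $P$ only through $P\phi$.

For measurable $\phi$ that is integrable under every $P_\theta$, let $\beta(\phi,\varepsilon)$ be the supremum of $\|\theta-\theta'\|$ over pairs in $\Theta$ satisfying
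$$\big((1-\varepsilon)P_\theta+\varepsilon Q\big)\phi=\big((1-\varepsilon)P_{\theta'}+\varepsilon Q'\big)\phi\tag{3}$$
for some finitely supported probability measures $Q,Q'$. Any estimator based on $P\phi$ has maximum bias at least $\beta(\phi,\varepsilon)/2$ in Huber's model.

**Theorem 3.7.** *Under Assumption 3.1, for $0<\varepsilon\le1/2$ and every such $\phi$,*
$$\beta(\phi,\varepsilon)\ge c\,\min\Big\{\rho,\ \frac{\varepsilon\sqrt p}{L\log(2M)}\Big\}.$$
*In the Gaussian location model with $\rho\ge\sqrt d$, $\varepsilon\le1/50$ and $M\ge(Cd\log(2\rho))^2$, the infimum of $\beta(\phi,\varepsilon)$ over $\phi$ is $\varepsilon\max\{1,\sqrt d/\log M\}$ up to absolute constants.*

Here the statistics are known exactly, and the contamination does not depend on a sample.

## 4. Consequences

**Score matching posteriors.** Consider an exponential family satisfying Assumption 3.1, and any fixed weight $m$ for which $\Lambda$ and $\nu$ are integrable. Theorem 3.7 gives two parameters at distance at least $c\min\{\rho,\varepsilon\sqrt p/(L\log p)\}$ whose contaminated distributions have the same $\mathcal D_m$-statistics. No prior, learning rate or post-processing separates them. Adding polynomially many further statistics changes only the constant.

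**Comparing segments.** Suppose a test for a change sees two independent segments only through an order-invariant $S$-bit posterior for each. Take $\theta,\theta'$ from Theorem 3.2, and let the first segment come from $P_\theta$. Contaminating the second segment as in that theorem makes the false alarm and miss probabilities for a change to $\theta'$ sum to at least $0.95$. This holds however long the segments are.

**Dimension-free robustness.** Take the Gaussian location model with $\rho\ge\sqrt d$. By Theorem 3.2, an order-invariant $(\varepsilon,K\varepsilon)$-robust posterior needs
$$S\ge\min\big\{\varepsilon^2T/C,\ \varepsilon\,e^{c\sqrt d/K}\big\}.$$
For fixed $\varepsilon$ and $K$, its memory must grow linearly with $T$ until $T$ is exponential in $\sqrt d$. Proposition 3.5 with $B=d$ shows that $\sqrt d$ is the correct order of the exponent when $K\ge120$.

**Giving up order invariance.** The exponential cost disappears if the output may depend on the order. The next result applies the standard merge-and-reduce method (see Bagchi et al., 2007), and is included for comparison.

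**Proposition 4.1.** *In the Gaussian location model, let $\rho\ge1$, $0<\varepsilon\le c$ and $T\ge Cd\log(2\rho)/\varepsilon^2$. There is an $(\varepsilon,C\varepsilon)$-robust online posterior, not required to be order-invariant, that uses at most $Cd^2\varepsilon^{-2}\log^5(T\rho)$ bits.*

## 5. Conclusion

For a high-dimensional Gaussian mean, a deterministic online posterior cannot combine order invariance, polynomial memory and dimension-free robustness on long streams. Theorem 3.6 gives the trade-off up to constants. This suggests that scalable robust methods should adapt their weights to the past, even though the result will then depend on the order of the data.

The results have several limits. The constants are not optimised, so they describe growth with dimension and say little about small models. Theorem 3.2 uses outliers that depend on the clean sample, and does not cover randomness hidden from whoever chooses them. It applies to segment posteriors, and not to the full BOCD recursion, which depends on order. Finally, the Fourier posterior is not Gaussian, and we make no claim about the cost of sampling from it.

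# Supplementary Materials

Appendix A collects facts about Gaussian measures, and Appendix B contains the proofs.

## A. Background

Let $\gamma=\mathcal N(0,I_N)$, and let $Z,Z_0,Z_1,\dots$ be independent with law $\gamma$. For smooth bounded $F$ with bounded gradient, and Lipschitz $H$, the Gaussian covariance identity states that
$$\operatorname{Cov}(F(Z),H(Z))=\int_0^1\mathbb E\big[\nabla F(\sqrt tZ_0+\sqrt{1-t}Z_1)^\top\nabla H(\sqrt tZ_0+\sqrt{1-t}Z_2)\big]\,dt.$$
Integration by parts in $Z_1$ gives
$$\operatorname{Cov}(F(Z),H(Z))=\int_0^1\mathbb E\big[F(\sqrt tZ_0+\sqrt{1-t}Z_1)\,Z_1^\top\nabla H(\sqrt tZ_0+\sqrt{1-t}Z_2)\big]\frac{dt}{\sqrt{1-t}}.\tag{4}$$
Both sides of (4) are continuous in $F\in L^2(\gamma)$, so it holds for all bounded measurable $F$.

Write $F=\sum_{j\ge0}F_j$ for the orthogonal decomposition by Hermite degree. Then $F_1(w)=w^\top\mathbb E[F(Z)Z]$. For $|s|<1$, Mehler's formula gives
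$$\mathsf U_sF(w):=\mathbb E\,F\big(sw+\sqrt{1-s^2}\,Z\big)=\sum_js^jF_j(w).$$

**Lemma A.1.** *For each integer $\ell\ge1$ there are probability measures $\mu_+,\mu_-$ on $[-\frac12,\frac12]$ such that, for all $F\in L^2(\gamma)$,*
$$\Big\|F_1-\ell\int\mathsf U_sF\,d(\mu_+-\mu_-)(s)\Big\|_{L^2(\gamma)}\le\ell\,2^{-\ell}\,\|F\|_{L^2(\gamma)}.$$

*Proof.* Bernstein's inequality gives $|q'(0)|\le2\ell\max_{|s|\le1/2}|q(s)|$ for polynomials $q$ of degree at most $\ell$. By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation norm at most $2\ell$ satisfies $\int s^jd\mu=\mathbf 1\{j=1\}$ for $0\le j\le\ell$.

The positive and negative parts of $\mu$ have the same mass, which is at most $\ell$. Adding a common measure to both, we may write $\mu=\ell(\mu_+-\mu_-)$. For $j>\ell$ we have $|\int s^jd\mu|\le\ell2^{-\ell}$. The claim follows by orthogonality. ∎

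## B. Theoretical Results

### B.1 Proof of Proposition 3.3

Let $(e,e')$ be a uniformly random orthonormal pair in $\mathbb R^p$. Put
$$e_u=e\cos u+e'\sin u,\qquad\dot e_u=-e\sin u+e'\cos u,\qquad\theta_u=ae_u.$$
Set $\theta=\theta_0$ and $\theta'=\theta_{\pi/2}$, so that $\|\theta-\theta'\|=\sqrt2\,a$. By Assumption 3.1,
$$P_{\theta'}f-P_\theta f=a\int_0^{\pi/2}\mathbb E_Z\big[f(G_{\theta_u}(Z))\,\dot e_u^\top h_{\theta_u}(Z)\big]\,du.\tag{5}$$
Taking $f=1$ in the assumption shows that $h_{\theta_u}(Z)$ is centred. The integrand is therefore a covariance.

Introduce further independent variables: $u$ uniform on $[0,\pi/2]$; $t$ with density $1/(2\sqrt{1-t})$ on $(0,1)$; and $\chi$, distributed as the norm of a standard Gaussian in $\mathbb R^{p-1}$. Note that $\mathbb E\chi\ge\sqrt{2(p-1)/\pi}\ge\sqrt p/2$.

Let $J\in\mathbb R^{p\times N}$ be the Jacobian of $h_{\theta_u}/L$ at $\sqrt tZ_0+\sqrt{1-t}Z_2$. It exists almost surely and has operator norm at most one. With $\Pi=I-e_ue_u^\top$, define
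$$w=\chi J^\top\dot e_u+(I-J^\top\Pi J)^{1/2}Z_3,\qquad\Psi(z)=G_{\theta_u}\big(\sqrt tZ_0+\sqrt{1-t}\,z\big),\qquad F=f\circ\Psi.$$

Condition on $(u,e_u,t,Z_0,Z_2)$. This fixes $J$ and $F$. The vector $\dot e_u$ remains uniform on the unit sphere orthogonal to $e_u$, so $\chi\dot e_u$ has law $\mathcal N(0,\Pi)$. Hence $w$ has law $\gamma$ under this conditioning.

Substituting (4) into (5), and using that $F_1$ is linear and $Z_3$ is centred, gives
$$P_{\theta'}f-P_\theta f=\kappa\,\mathbb E[F_1(w)\mid e,e'],\qquad\kappa=\frac{\pi aL}{\mathbb E\chi}.$$

Let $Q$ be the conditional law, given $(e,e')$, of $\Psi(sw+\sqrt{1-s^2}Z_1)$ for an independent $s$ with law $\mu_+$. Define $Q'$ in the same way using $\mu_-$. Neither depends on $f$. With $\eta=\kappa\ell\le7aL\ell/\sqrt p$,
$$(P_{\theta'}+\eta Q')f-(P_\theta+\eta Q)f=\kappa\,\mathbb E\Big[F_1(w)-\ell\int\mathsf U_sF(w)\,d(\mu_+-\mu_-)(s)\ \Big|\ e,e'\Big].$$
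Take absolute values and expectations, and apply Jensen's inequality. Then condition on $(u,e_u,t,Z_0,Z_2)$ and apply Lemma A.1 with $|F|\le1$. The result is at most $\kappa\ell2^{-\ell}=\eta2^{-\ell}$. ∎

### B.2 Proof of Proposition 3.4

Two lists of length $k$ that lead to the same state $\sigma_k$ are equivalent. So the equivalence class $[\,\cdot\,]$ is a measurable function on $\mathcal X^k$ with at most $2^S$ values. It is symmetric by order invariance.

Let $\bar A=\mathbb EA$ be the mean measure, and let $W$ be a list of decoys with law $\bar A^{k-1}$. For each class $j$, put
$$q_j(x)=\mathbb P([W+x]=j),\qquad\bar q_j=\bar Aq_j.$$
Call $(y,x)\in\mathcal X^{k-1}\times\mathcal X$ *exposed* if $q_j(x)>8\bar q_j$ for $j=[y+x]$. These definitions do not depend on the realisation of $(A,A')$.

**Step 1: exposure is rare.** Let $X$ have law $\bar A$, independently of $W$. The $k$ entries of $W+X$ are independent, so their mutual informations with $[W+X]$ sum to at most its entropy. By symmetry these informations are equal. Therefore
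$$\frac Sk\ \ge\ I([W+X];X)=\sum_{j:\bar q_j>0}\bar q_j\int\varphi\big(q_j(x)/\bar q_j\big)\,d\bar A(x),$$
where $\varphi(z)=z\log z-z+1\ge0$. Since $\varphi(z)\ge z$ for $z>8$, the pair $(W,X)$ is exposed with probability at most $S/k$.

Let $\alpha(A)$ be the probability of exposure when $X$ has law $A$ instead. It is linear in $A$, so $\mathbb E\alpha(A)\le S/k$.

**Step 2: a message that does not separate $A$ from $A'$.** Define a map into the disjoint union of the set of classes and $\mathcal X^{k-1}$ by
$$\Gamma(y,x)=\begin{cases}[y+x]&\text{if }(y,x)\text{ is not exposed},\\ y&\text{if }(y,x)\text{ is exposed}.\end{cases}$$
Under $\bar A^{k-1}\otimes A$, the probability that $\Gamma=j$ is $A\big(q_j\mathbf 1\{q_j\le8\bar q_j\}\big)$. This is the integral of a fixed function with values in $[0,8\bar q_j]$. On $\mathcal X^{k-1}$, the law of $\Gamma$ has density
$$y\mapsto A\{x:(y,x)\text{ is exposed}\}$$
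with respect to $\bar A^{k-1}$. The same formulas hold for $A'$.

Let $\delta(A,A')$ be the total variation distance between the two laws of $\Gamma$. Applying the hypothesis to each $j$ and each $y$ gives
$$\mathbb E\,\delta(A,A')\le\tfrac12\Big(\sum_j8\bar q_j\tau+\tau\Big)\le5\tau.$$
We can therefore fix a realisation of $(A,A')$ with $\alpha+k\delta\le S/k+5k\tau$.

**Step 3: exchanging one observation.** Couple $(W,X)$, with law $\bar A^{k-1}\otimes A$, and $(W',X')$, with law $\bar A^{k-1}\otimes A'$, so that their messages differ with probability $\delta$. Define lists $v,v'$ as follows.

- If the messages are the same class, both lists are empty.
- If the messages are the same element of $\mathcal X^{k-1}$, then $W=W'$. Take $v=X'$ and $v'=X$.
- If the messages differ, take $v=W'+X'$ and $v'=W+X$.

In every case $|v|=|v'|$ and
$$W+X+v\ \sim\ W'+X'+v'.\tag{6}$$
Moreover $\mathbb E|v|\le\alpha+k\delta$. Let $\mathsf K$ be the conditional law of $(W',X')$ given $(W,X)$.

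**Step 4: reusing the decoys.** Draw $W_0$ from $\bar A^{k-1}$ and, independently, $X_{1:n}$ from $A^n$. For $i=1,\dots,n$, draw $(W_i,X_i')$ from $\mathsf K(\,\cdot\mid W_{i-1},X_i)$ using fresh randomness. Let $v_i,v_i'$ be the corresponding lists from Step 3.

The kernel $\mathsf K$ sends $\bar A^{k-1}\otimes A$ to $\bar A^{k-1}\otimes A'$. By induction on $i$, the list
$$D_i=X'_{1:i}+W_i+X_{i+1:n}$$
has law $(A')^i\otimes\bar A^{k-1}\otimes A^{n-i}$. In particular $X'_{1:n}$ has law $(A')^n$, and $\mathbb E|v_i|\le\alpha+k\delta$ for every $i$.

By (2) and (6), $D_{i-1}+v_i\sim D_i+v_i'$. Applying these relations in turn gives
$$D_0+\sum_iv_i\ \sim\ D_n+\sum_iv_i'.$$
The proposition follows with $w=W_0+\sum_iv_i$ and $w'=W_n+\sum_iv_i'$. ∎

### B.3 Proof of Theorem 3.2

Set
$$k=\lceil100S/\varepsilon\rceil,\qquad\ell=\lceil\log_2(5k)\rceil,\qquad a=\min\Big\{\rho,\frac{\varepsilon\sqrt p}{700L\ell}\Big\}.$$
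Then $\ell\le C\log(S/\varepsilon)$. If $S\le\varepsilon^2T/10100$, we also have $k\le\varepsilon T/100$.

Proposition 3.3 gives $\eta\le\varepsilon/100$ and parameters at distance $\sqrt2\,a$, which is the separation claimed. The measures
$$A=\frac{P_\theta+\eta Q}{1+\eta},\qquad A'=\frac{P_{\theta'}+\eta Q'}{1+\eta}$$
satisfy the hypothesis of Proposition 3.4 with $\tau=\eta/(5k)$. Fix the realisation it provides, together with $X,X',w,w'$.

The total variation distance between $A$ and $P_\theta$ is at most $\eta$. Coupling coordinate by coordinate, we obtain $Y$ with law $P_\theta^n$ such that $I=\{i:Y_i\ne X_i\}$ has $\mathbb E|I|\le\eta n$. Define $Y'$ and $I'$ in the same way from $X'$. By (2),
$$Y+X_I+Y'_{I'}+w\ \sim\ X+w+Y_I+Y'_{I'}\ \sim\ X'+w'+Y_I+Y'_{I'}\ \sim\ Y'+X'_{I'}+Y_I+w'.$$
The number of points appended to each of $Y$ and $Y'$ is $|w|+|I|+|I'|$. Its expectation is at most
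$$k+T\,(S/k+5k\tau+2\eta)\le\varepsilon T/20.$$
By Markov's inequality, it is at most $\lfloor\varepsilon T\rfloor$ with probability at least $0.95$. On this event, pad both lists to length $T$ with copies of one fixed point. They remain equivalent, so they give the same output.

Suppose the procedure were $(\varepsilon,R)$-robust with $R<\|\theta-\theta'\|/2$. With probability at least $0.95-2/3>0$, this common output would give mass above $1/2$ to each of two disjoint balls. That is impossible. ∎

### B.4 Proof of Proposition 3.5

For $v\in\mathbb R^B$ with $\|v\|\le1$, define the Riesz product
$$H_v(x)=\prod_{j=1}^B(1+\mathrm i\,v_j\sin x_j).$$
It satisfies $|H_v|\le e^{1/2}$.

**Lemma B.1.** *There is a set $\Omega\subset\{-1,0,1\}^B$ with $|\Omega|\le Ce^{5\sqrt B}$ such that every $H_v$ with $\|v\|\le1$ is within $1/10$, uniformly on $\mathbb R^B$, of a complex trigonometric polynomial with frequencies in $\Omega$.*

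*Proof.* Expanding the product gives
$$H_v(x)=\sum_\xi c_v(\xi)e^{\mathrm i\xi^\top x},\qquad c_v(\xi)=\prod_{j:\xi_j\ne0}\frac{\xi_jv_j}2.$$
Put $\lambda=B^{-1/2}$. Let $q$ be the product law under which each $\xi_j$ is $0$ with probability $1/(1+\lambda)$, and is otherwise a uniform sign. Then
$$\mathbb E_q(c_v/q)^2=(1+\lambda)^B\prod_j(1+v_j^2/\lambda)\le e^{\lambda B+1/\lambda}=e^{2\sqrt B}.$$

Let $K=100e^{2\sqrt B}$ and $g_v=(c_v/q)\mathbf 1\{|c_v/q|\le K\}$. Draw $\xi^1,\dots,\xi^J$ independently from $q$, and set
$$\widetilde H_v(x)=\frac1J\sum_{l=1}^Jg_v(\xi^l)\,e^{\mathrm i(\xi^l)^\top x}.$$
The second moment bound gives $|\mathbb E\widetilde H_v-H_v|\le1/100$.

Take a net of radius $1/(200\sqrt B)$ for the unit ball, and a grid of mesh $1/(100KB)$ in $[0,2\pi]^B$. There are at most $\exp(CB^{3/2})$ pairs $(v,x)$ of a net point and a grid point. By Hoeffding's inequality and a union bound, some draw with $J\le CK^2B^{3/2}\le Ce^{5\sqrt B}$ has $|\widetilde H_v(x)-\mathbb E\widetilde H_v(x)|\le2/100$ at all of them.

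Both $\widetilde H_v$ and its mean are periodic and $KB$-Lipschitz in the maximum norm. Passing to arbitrary $x$ therefore costs $2/100$. Finally $|\partial H_v/\partial v_j|\le e^{1/2}$, so replacing $v$ by its nearest net point costs $1/100$. The total error is below $1/10$. ∎

Define $\mathcal D(\theta,\vartheta)=\sup\{|P_\theta f-P_\vartheta f|:f\in V,\ \|f\|_\infty\le1\}$, and write $\Delta=\theta-\vartheta$.

**Lemma B.2.** *For $\theta,\vartheta\in\Theta$, with the maximum taken over blocks $I$,*
$$\tfrac18\min\Big\{2,\ \max_I\|\Delta_I\|\Big\}\le\mathcal D(\theta,\vartheta)\le\|\Delta\|.$$

*Proof.* Two Gaussians with identity covariance and mean difference $\Delta$ are at $L^1$ distance at most $\min\{2,\|\Delta\|\}$. This gives the upper bound.

Suppose that $|\Delta_j|>1$ for some $j$. Choose $l$ with $2^{-l}|\Delta_j|\in(\frac12,1]$. The function $\sin(2^{-l}(x_j-\vartheta_j))$ lies in $V$, and shows that $\mathcal D\ge e^{-1/2}\sin(1/2)>1/4$.

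Otherwise, fix a block $I$ with $\Delta_I\ne0$, and let $y_j=e^{-1/2}\sin\Delta_j$ for $j\in I$. Then $\|y\|\ge\|\Delta_I\|/2$. Take $v=y/\max\{\|y\|,\|y\|^2\}$, so that $\|v\|\le1$. The numbers $v_jy_j$ are non-negative and sum to $s=\min\{\|y\|,1\}$.

Let $f(x)=\operatorname{Im}H_v(x_I-\vartheta_I)$. By independence of the coordinates,
$$P_\vartheta f=0,\qquad P_\theta f=\operatorname{Im}\prod_{j\in I}(1+\mathrm i\,v_jy_j).$$
This product has modulus at least one, and argument $\sum_j\arctan(v_jy_j)\in[\pi s/4,s]$. Hence
$$P_\theta f\ge\sin(\pi s/4)\ge0.7s\ge0.35\min\{2,\|\Delta_I\|\}.$$

The space $V$ is invariant under translations. Lemma B.1 therefore gives $\tilde f\in V$, depending only on $x_I$, with $\|\tilde f-f\|_\infty\le0.1$. Applying the $L^1$ bound on the block,
$$(P_\theta-P_\vartheta)\tilde f\ge0.25\min\{2,\|\Delta_I\|\}.$$
Since $\|\tilde f\|_\infty\le2$, the lower bound follows. ∎

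*Proof of Proposition 3.5.* Each running sum is a symmetric function of the data and takes at most $2T^2+1$ values. This proves the first claim.

We next bound $\widehat{\mathcal D}(\theta)$ at the true parameter. There are three sources of error.

- *Sampling.* The unit ball of $V$ has a $\frac12$-net of size at most $5^M$. By Hoeffding's inequality, the clean empirical measure is within $\varepsilon$ of $P_\theta$ on this ball with probability at least $1-2\cdot5^Me^{-n\varepsilon^2/8}\ge2/3$.
- *Outliers.* These contribute at most $2\varepsilon$.
- *Rounding.* The trigonometric coefficients of a function in the unit ball are at most $2$ in absolute value. Rounding contributes at most $M/T\le\varepsilon$.

On the sampling event, and for every choice of outliers, we thus have $|\widehat{\mathcal D}(\vartheta)-\mathcal D(\theta,\vartheta)|\le4\varepsilon$ for all $\vartheta$.

The set $\{\vartheta\in\Theta:\|\vartheta-\theta\|\le\varepsilon\}$ has prior mass at least $(\varepsilon/(2\rho))^d$, and $\widehat{\mathcal D}\le5\varepsilon$ on it. Where $\mathcal D(\theta,\vartheta)>10\varepsilon$, we have $\widehat{\mathcal D}>6\varepsilon$. The posterior mass of the latter set is therefore at most $(2\rho/\varepsilon)^de^{-\varepsilon T}$. This is below $1/2$, because $M\ge d\log_2(2\rho)$ and $T\ge CM/\varepsilon^2$.

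On the complement, $\mathcal D\le10\varepsilon<1/4$. Lemma B.2 gives $\|\Delta_I\|\le80\varepsilon$ for each of the at most $2d/B$ blocks. Hence $\|\Delta\|\le120\,\varepsilon\sqrt{d/B}$. ∎

### B.5 Proof of Theorem 3.6

For the upper bound, take $B=\min\{d,\lfloor(\log S)^2/100\rfloor\}$. For a large enough constant in the hypothesis, $B\ge1$. Since $e^{5\sqrt B}\le\sqrt S$, the Fourier posterior uses at most $Cd\log(2\rho)\sqrt S\log T\le S$ bits. Also $M\le S$, so Proposition 3.5 applies and gives the stated radius.

For the lower bound, $S\ge1/\varepsilon$ implies $\log(S/\varepsilon)\le2\log S$. Theorem 3.2 then gives $R^\star\ge c\varepsilon\sqrt d/\log S$.

It remains to show that $R^\star\ge c\varepsilon$. Take $\|\theta-\theta'\|=\varepsilon/20$. Samples from $P_\theta^n$ and $P_{\theta'}^n$ can be coupled to differ in at most $\varepsilon T/20$ positions on average. Appending to each sample the differing entries of the other makes them permutations of one another. We conclude as in Appendix B.3. ∎

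### B.6 Proof of Theorem 3.7

Write $\operatorname{osc}f=\sup f-\inf f$. Consider the bounded functions of the form $y^\top\phi$, modulo constants, with the norm $\operatorname{osc}$. By Auerbach's lemma, this space has a basis $f_1,\dots,f_{M'}$ of unit vectors, with $M'\le M$, in which every coefficient of $f$ is at most $\operatorname{osc}f$ in absolute value. Choose representatives with values in $[0,1]$.

Apply Proposition 3.3 with $\ell=\lceil\log_2(2M)\rceil$ and $a=\min\{\rho,\varepsilon\sqrt p/(14L\ell)\}$, so that $\eta\le\varepsilon/2$. The signed measure $\zeta=P_{\theta'}+\eta Q'-P_\theta-\eta Q$ has total mass zero. For some realisation, $\sum_j|\zeta f_j|\le M\eta2^{-\ell}\le\eta$. Therefore
$$|(P_{\theta'}-P_\theta)(y^\top\phi)|\le2\eta\operatorname{osc}(y^\top\phi)\le\varepsilon\operatorname{osc}(y^\top\phi)\quad\text{for all }y\in\mathbb R^M.\tag{7}$$
When $y^\top\phi$ is unbounded, the inequality is trivial.

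Let $\mathcal K$ be the convex hull of $\phi(\mathcal X)$, and let $\mathcal C=\mathcal K-\mathcal K$. The support function of $\mathcal C$ is $y\mapsto\operatorname{osc}(y^\top\phi)$. By (7), $(P_{\theta'}-P_\theta)\phi$ lies in $\varepsilon\overline{\mathcal C}$.

The origin is in the relative interior of the symmetric convex set $\mathcal C$, so $(1-\varepsilon)\overline{\mathcal C}\subset\mathcal C$. Hence $(1-\varepsilon)(P_{\theta'}-P_\theta)\phi\in\varepsilon(\mathcal K-\mathcal K)$. This is (3) for some finitely supported measures, and it proves the first claim.

In the Gaussian location model, the outer inequality in (7) also holds whenever $\|\theta-\theta'\|\le\varepsilon$, by the total variation bound. So $\beta(\phi,\varepsilon)\ge\varepsilon$.

For the upper bound, let $\phi$ list a basis of $V$ with $B=\min\{d,\lfloor(\log M)^2/100\rfloor\}$. As in Appendix B.5, this uses at most $M$ statistics. Equation (3) implies $\mathcal D(\theta,\theta')\le2\varepsilon/(1-\varepsilon)<1/4$. Lemma B.2 then gives $\|\theta-\theta'\|\le C\varepsilon\sqrt{d/B}$. ∎

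### B.7 Proof of Proposition 4.1

Let $\psi(z)=\max\{-1,\min\{1,z\}\}$. Let $\mathcal F$ consist of the functions $\psi(u^\top x-j)$, where $u$ ranges over a $\frac12$-net of the unit sphere and $j$ over the integers with $|j|\le\rho+1$. We may take $|\mathcal F|\le5^d(2\rho+3)$.

The Gaussian smoothing of $\psi$ is increasing, and its derivative is at least $c$ on $[-2,2]$. Choose $u$ with $u^\top(\theta-\vartheta)\ge\|\theta-\vartheta\|/2$, and $j$ nearest to $u^\top\vartheta$. This gives
$$\max_{f\in\mathcal F}|P_\theta f-P_\vartheta f|\ge c\min\{1,\|\theta-\vartheta\|\}.\tag{8}$$

Round each observation to the nearest point of $T^{-2}\mathbb Z^d\cap[-\rho-T,\rho+T]^d$. A rounded point takes $Cd\log(T\rho)$ bits. With probability at least $2/3$, no clean point moves by more than $\varepsilon$, and the clean empirical measure is within $\varepsilon$ of $P_\theta$ on $\mathcal F$.

Keep buffers at levels $i=0,1,\dots$, where points at level $i$ have weight $2^i$. New points enter level $0$. When a buffer holds $2q$ points, pair them, promote one point from each pair, and discard the others. By Hoeffding's inequality, some choice changes every weighted sum of an $f\in\mathcal F$ by at most $2^i\sqrt{8q\log(4|\mathcal F|)}$. Use the first such choice.

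Level $i$ is emptied at most $T/(2^{i+1}q)$ times, and at most $\log_2T$ levels are ever emptied. With
$$q=\big\lceil2\varepsilon^{-2}\log(4|\mathcal F|)\,(\log_2T)^2\big\rceil,$$
the total change is at most $\varepsilon T$. The buffers use at most $Cd^2\varepsilon^{-2}\log^5(T\rho)$ bits.

The functions in $\mathcal F$ are $1$-Lipschitz. On the event above, the final weighted empirical measure $\widehat P$ is therefore within $5\varepsilon$ of $P_\theta$ on $\mathcal F$, wherever the outliers are placed. Output a point mass at a minimiser over $\Theta$ of $\max_{f\in\mathcal F}|\widehat Pf-P_\vartheta f|$. By (8), it is within $C\varepsilon$ of $\theta$ when $\varepsilon\le c$. ∎
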